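# A SHORT PROOF OF THE LAW OF LARGE NUMBERS FOR DISCRETELY OBSERVED RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An elementary proof is given of the theorem of Nagy and Gijbels on the uniform strong law of large numbers for tensor products of discretely observed curves. The curves are continuous, independent and identically distributed, the mesh of their observation grids tends to zero almost surely, and the reconstruction error is bounded by a modulus of continuity. The law is obtained under integrability of the norm of the tensor product, together with both characterizations of that condition. The only law of large numbers used is Kolmogorov's, for real random variables. No auxiliary lemma is needed, and no independence assumption is placed on the observation points.

**KEY WORDS AND PHRASES:** bisection, functional data, modulus of continuity, moment continuity, strong law of large numbers.

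## 1. INTRODUCTION

The strong law of large numbers (SLLN) in separable Banach spaces goes back to Mourier (1953); see also Ledoux and Talagrand (2011, Corollary 7.10). For a random sample of continuous curves with integrable norm, it gives uniform convergence of the sample mean. A statistician, however, records each curve at finitely many points, and has to average reconstructions of the curves. Nagy and Gijbels (2017, Theorem 1) showed that the law survives this step, for the curves and for their tensor products, if the grids become dense and the reconstructions are accurate. They also characterized the required integrability through the moment continuity of Hansen (1982, 2012).

In this note the whole of that theorem is derived directly from the SLLN on the real line. Two observations suffice. First, the average modulus of continuity of the sample, taken at one *fixed* radius, controls both the reconstruction error and the passage from finitely many points to the whole domain. Second, an infinite expected oscillation can be traced to a single point by repeated halving of the domain.

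The closest earlier work is the original proof, which is the only proof of the theorem known to us; it is compared with ours in Section 3. A pointwise law was obtained before by Nagy et al. (2016). For kernel estimators of the mean function, uniform consistency under a condition on the spacings of the design is studied by Linke et al. (2022). The devices we combine are classical. Reduction to a finite set is the usual route to uniform laws (Jennrich, 1969, Newey, 1991, Hansen, 2012). Bounding a varying summand by a fixed one from some index on is the idea behind the ergodic theorems of Maker (1940) and Breiman (1957). Bisection is familiar from the proofs of the Heine–Borel theorem and of Goursat's lemma, and the Borel–Cantelli step is the textbook converse of Kolmogorov's law. Our contribution is the short proof that results from them.

Section 2 fixes the setting. The theorem is stated in Section 3, and Section 4 applies it to designs with dependent observation points. All proofs are given in the Appendix.

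## 2. NOTATION AND PRELIMINARIES

Fix $d\in\mathbb N$ and put $K=[0,1]^d$. The Euclidean norm is written $\|\cdot\|_E$, and $\mathcal C(K)$ is the space of continuous real functions on $K$. For $y\in\mathcal C(K)$ and $\delta>0$ let
$$
\|y\|=\max_{t\in K}|y(t)|,\qquad \mathcal M(y,\delta)=\sup_{s,t\in K:\ \|s-t\|_E<\delta}|y(s)-y(t)| .
$$
The $d$th tensor product of $x\in\mathcal C([0,1])$ is the function $\bigotimes_{j=1}^d x\in\mathcal C(K)$ with value $x(t_1)\cdots x(t_d)$ at $(t_1,\dots,t_d)$.

Throughout, $X,X_1,X_2,\dots$ are independent and identically distributed (i.i.d.) random elements of $\mathcal C([0,1])$. A grid is a vector $\mathcal T=(\tau_1,\dots,\tau_M)$ with $0\le\tau_1<\dots<\tau_M\le1$. With $\tau_0=0$ and $\tau_{M+1}=1$, its mesh is
$$
\nu(\mathcal T)=\max_{j=0,\dots,M}(\tau_{j+1}-\tau_j).
$$
A curve $x$ recorded on a grid is replaced by a reconstruction $\tilde x\in\mathcal C([0,1])$. The curve $X_n$ is recorded on a grid $\mathcal T_n$, whose points and size may be random. Nagy and Gijbels (2017) work under three conditions.

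- **(D.1)** For every $n$, the grid $\mathcal T_n$ and the curve $X_n$ are independent.
- **(D.2)** $\nu(\mathcal T_n)\to0$ almost surely (a.s.) as $n\to\infty$.
- **(D.3)** There are constants $C,D>0$ such that, for every $x\in\mathcal C([0,1])$ and every grid $\mathcal T$ on which it is recorded,
$$
\Big\|\bigotimes_{j=1}^d x-\bigotimes_{j=1}^d\tilde x\Big\|\le D\,\mathcal M\Big(\bigotimes_{j=1}^d x,\;C\nu(\mathcal T)\Big).
$$

Their model case for (D.3) is piecewise linear interpolation. Condition (D.1) will not be needed here.

We use dominated convergence and the following two textbook results.

- *Kolmogorov's SLLN.* If $Z_1,Z_2,\dots$ are i.i.d. real random variables with $\mathbb E|Z_1|<\infty$, then $\frac1n\sum_{i=1}^nZ_i\to\mathbb E Z_1$ a.s.
- *The second Borel–Cantelli lemma.* If the events $B_n$ are independent and $\sum_n\mathbb P(B_n)=\infty$, then a.s. infinitely many of them occur.

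## 3. SLLN FOR TENSOR PRODUCTS OF RECONSTRUCTED CURVES

Abbreviate
$$
Y=\bigotimes_{j=1}^dX,\qquad Y_i=\bigotimes_{j=1}^dX_i,\qquad \tilde Y_i=\bigotimes_{j=1}^d\tilde X_i .
$$
The surface of interest, and its estimators from complete and from discrete observations, are
$$
T=\mathbb E[Y],\qquad T_n=\frac1n\sum_{i=1}^nY_i,\qquad \tilde T_n=\frac1n\sum_{i=1}^n\tilde Y_i .
$$
Here $T$ is a Bochner integral in the separable space $\mathcal C(K)$. It exists when $\mathbb E\|Y\|<\infty$, and then $T(t)=\mathbb E[Y(t)]$ for all $t\in K$.

**Definition.** The curve $X$ is called *$d$th order moment continuous*, written $X\in\mathcal{MC}_d$, if for every $t\in K$
$$
\lim_{\delta\to0+}\mathbb E\Big[\sup_{s\in K:\ \|s-t\|_E<\delta}|Y(s)-Y(t)|\Big]=0 .
$$

The following is Theorem 1 of Nagy and Gijbels (2017), with the hypothesis (D.1) omitted.

**Theorem 1.** *Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathcal C([0,1])$, and assume (D.2) and (D.3). The following three conditions are equivalent:*

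- *(i) $\mathbb E\|Y\|<\infty$;*
- *(ii) $X\in\mathcal{MC}_d$, and $\mathbb E|Y(t_0)|<\infty$ for some $t_0\in K$;*
- *(iii) $T$ exists and $\|T_n-T\|\to0$ a.s.*

*Each of them implies*

- *(iv) $\|\tilde T_n-T\|\to0$ a.s.*

The original proof rests on three ingredients, none of which is used here.

1. *A SLLN for independent, stochastically dominated variables with different distributions* (Lemma 4 there). It is obtained by reworking Kolmogorov's truncation proof with a bound of Adler and Rosalsky (1987), and is applied to the moduli $\mathcal M(Y_i,C\nu(\mathcal T_i))$. We enlarge the random radius to a constant one, which makes the moduli i.i.d.; see inequality (3) in the Appendix.
2. *The SLLN in Banach spaces.* It is replaced by inequality (2), which involves the same average of moduli as (3).
3. *A uniform version of moment continuity* (Lemma 3 there). Its proof uses a lemma of Hansen (2012), a subsequence argument giving a common radius of integrability, and estimates over a net. A chaining bound then leads from (ii) to (i). We go from (ii) to (i) by one bisection.

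## 4. APPLICATIONS TO MEANS AND COVARIANCES UNDER DEPENDENT DESIGNS

Write $\mu=\mathbb E[X]$ and $\sigma=\mathbb E[(X-\mu)\otimes(X-\mu)]$ when these exist, and let
$$
\tilde\mu_n=\frac1n\sum_{i=1}^n\tilde X_i,\qquad
\tilde\sigma_n=\frac1n\sum_{i=1}^n(\tilde X_i-\tilde\mu_n)\otimes(\tilde X_i-\tilde\mu_n).
$$
As in Nagy and Gijbels (2017, Section 4), the cases $d=1$ and $d=2$ give consistency of these estimators, now without (D.1).

**Theorem 2.** *Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathcal C([0,1])$ with $\mathbb E\|X\|<\infty$. Assume (D.2), and (D.3) for $d=1$. Then $\|\tilde\mu_n-\mu\|\to0$ a.s. If in addition $\mathbb E[\|X\|^2]<\infty$ and (D.3) holds for $d=2$, then $\|\tilde\sigma_n-\sigma\|\to0$ a.s.*

Two examples show which kinds of dependence are admitted.

**4.1. Grids sharing a random factor.** Let $\xi$ be uniform on $\{0,1\}$ and independent of the curves. Let $\mathcal T_n$ divide $[0,1]$ into $n+\xi$ equal intervals. Both (D.1) and (D.2) hold. For $X(t)=t$, the moduli $\mathcal M(X_n,\nu(\mathcal T_n))=1/(n+\xi)$ are not independent. Their independence, which the original proof invokes, is therefore not a consequence of the design conditions as stated. The present proof covers this design without change.

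**4.2. Grids chosen from the data.** Record $X_n$ at $0,1/n,\dots,1$, and take a further measurement at the midpoint of each interval over which the observed increment exceeds a given threshold. In general (D.1) fails. Since $\nu(\mathcal T_n)\le1/n$, condition (D.2) holds, and the design is admissible in both theorems.

## APPENDIX: PROOFS OF THE THEOREMS

**Proof of Theorem 1.** All suprema under expectation signs are continuous functions of $Y\in\mathcal C(K)$, and hence are random variables.

**(i) $\Rightarrow$ (ii), (iii) and (iv).** We have $\mathcal M(Y,\delta)\le2\|Y\|$, and $\mathcal M(Y,\delta)\to0$ as $\delta\to0+$ by uniform continuity. Dominated convergence gives
$$
m(\delta):=\mathbb E[\mathcal M(Y,\delta)]\to0\qquad\text{as }\delta\to0+. \tag{1}
$$
Together with $|Y(t_0)|\le\|Y\|$, this proves (ii).

Fix $\delta>0$, and a finite set $F\subset K$ such that every point of $K$ is at distance less than $\delta$ from $F$. Put
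$$
A_n=\frac1n\sum_{i=1}^n\mathcal M(Y_i,\delta).
$$
Moving from $t\in K$ to a nearest point of $F$ changes $T_n$ by at most $A_n$, and $T$ by at most $m(\delta)$. Hence
$$
\|T_n-T\|\le\max_{s\in F}|T_n(s)-T(s)|+A_n+m(\delta). \tag{2}
$$
By (D.2), a.s. there is a finite, random $N$ such that $C\nu(\mathcal T_i)\le\delta$ for all $i>N$. For these $i$, (D.3) gives $\|\tilde Y_i-Y_i\|\le D\,\mathcal M(Y_i,\delta)$. Hence
$$
\|\tilde T_n-T_n\|\le\frac1n\sum_{i=1}^N\|\tilde Y_i-Y_i\|+D\,A_n. \tag{3}
$$
By Kolmogorov's SLLN, a.s. $A_n\to m(\delta)$ and $T_n(s)\to T(s)$ for each $s\in F$. The sum in (3) is finite and does not depend on $n$. So the right-hand sides of (2) and (3) converge a.s. to $2m(\delta)$ and $D\,m(\delta)$, respectively. Taking $\delta=1/k$, $k\in\mathbb N$, and using (1), we obtain (iii) and (iv).

**(ii) $\Rightarrow$ (i).** For a closed cube $Q\subseteq K$ let
$$
w(Q)=\mathbb E\Big[\max_{s,s'\in Q}|Y(s)-Y(s')|\Big]\in[0,\infty].
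$$
Since $\mathbb E\|Y\|\le\mathbb E|Y(t_0)|+w(K)$, it suffices to show that $w(K)<\infty$.

Halving the sides of $Q$ produces $2^d$ closed cubes $Q'$. All of them contain the centre of $Q$, so the triangle inequality through that point gives $w(Q)\le\sum_{Q'}w(Q')$. If $w(K)=\infty$, we can therefore choose closed cubes $K=Q_0\supset Q_1\supset\cdots$, where $Q_k$ has side $2^{-k}$ and $w(Q_k)=\infty$. Let $t$ be their common point. For every $\delta>0$, the open ball of radius $\delta$ around $t$ contains some $Q_k$, and so
$$
2\,\mathbb E\Big[\sup_{s\in K:\ \|s-t\|_E<\delta}|Y(s)-Y(t)|\Big]\ge w(Q_k)=\infty .
$$
This contradicts $X\in\mathcal{MC}_d$.

**(iii) $\Rightarrow$ (i).** We use only that $T_n$ converges a.s. in $\mathcal C(K)$. Then $Y_n/n=T_n-\frac{n-1}{n}T_{n-1}\to0$ a.s., so a.s. only finitely many of the independent events $\{\|Y_n\|>n\}$ occur. By the second Borel–Cantelli lemma,
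$$
\mathbb E\|Y\|\le1+\sum_{n=1}^\infty\mathbb P(\|Y\|>n)=1+\sum_{n=1}^\infty\mathbb P(\|Y_n\|>n)<\infty. \qquad\square
$$

**Proof of Theorem 2.** The first claim is Theorem 1 for $d=1$. For the second, write
$$
\tilde\sigma_n-\sigma=\Big(\frac1n\sum_{i=1}^n\tilde X_i\otimes\tilde X_i-\mathbb E[X\otimes X]\Big)-\big(\tilde\mu_n\otimes\tilde\mu_n-\mu\otimes\mu\big).
$$
Since $\|X\otimes X\|=\|X\|^2$, the norm of the first bracket tends to zero a.s. by Theorem 1 for $d=2$. The norm of the second is at most $(\|\tilde\mu_n\|+\|\mu\|)\,\|\tilde\mu_n-\mu\|$, which tends to zero a.s. by the first claim. $\square$
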